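# Next-Token Training on Corrupted Chain-of-Thought: A Convexity Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Clean chain-of-thought (CoT) supervision can be learned by ordinary next-token training. When tokens are corrupted after generation, the known minimax estimators instead optimize over free-running rollouts. We ask whether next-token training still suffices if the learner may choose its own contexts and token losses and retrain many times. For a known token channel, polynomially many examples and training runs suffice if and only if no row of the channel is a convex combination of the other rows. Statistical learnability requires only distinct rows, and between the two conditions next-token training needs resources exponential in the trace length. We extend the criterion to arbitrary compact convex families of prompt-dependent noise. An unknown Huber channel of level $\alpha<1/2$ has polynomial cost. Prompt-dependent Huber contamination has the same minimax rate, but exponential cost at every fixed positive level. In particular, removing some of the noise from a binary symmetric channel can make learning exponentially harder.

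## 1 Introduction

Chain-of-thought supervision reduces the learning of a long computation to next-token prediction, because a clean trace supplies both the contexts and their labels (Joshi et al., 2025). Corruption damages both. Anonymous (2027), hereafter *the source paper*, shows that the statistical cost is mild: if a known channel has distinct rows, a class of $N$ models is learnable from $O(\log(N/\delta)/\epsilon)$ corrupted traces of any length $T$. Its estimators, however, search over the free-running rollouts of all candidates. Its language-model experiments use next-token training on the *clean* prefixes, which its learner does not observe. This suggests a question:

> *For which corruptions can next-token training recover the teacher without being given the clean prefixes?*

The learner can try to regenerate the prefixes with the models it has already trained. But it does not know which regenerated prefixes are wrong, and on those the teacher itself may fit the data poorly. A few early mistakes can therefore cause more mistakes at the next position. We determine when this growth can be stopped.

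We model a training run as one call to an oracle that exactly minimizes a sum of per-token losses over the class.

**Contributions.**

- **A characterization.** For a known channel, polynomially many examples and calls suffice exactly when no row lies in the convex hull of the others. A single geometric criterion covers every compact convex model of prompt-dependent noise (Corollary 5.4).
- **An algorithm.** When the criterion holds, a fit-and-prune procedure recovers entire traces with $O(T)$ calls and $O(T^3\log(2NT/\delta)/\epsilon)$ examples. A variant handles an unknown Huber channel.
- **Exponential lower bounds.** When a channel with distinct rows fails the criterion, every learner needs $2^{\Omega(T)}$ calls or examples to reach a constant token error. The hard classes have $\log_2N\le T^3$, so rollout-based maximum likelihood needs only $O(T^3)$ examples.
- **A separation between Huber models.** The source paper lets contamination depend on the prompt for final answers, but uses a fixed channel for traces. Allowing prompt dependence in traces leaves the minimax rate unchanged and makes next-token training exponentially expensive.

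Together, these results identify a property of the corruption that minimax rates do not detect, and that decides whether training on clean prefixes can be replaced by training on the observed data.

## 2 Related Work

**Statistical and oracle theories of CoT supervision.** For clean traces, Joshi et al. (2025) learn with one consistency-oracle call. Hanneke et al. (2026) and Li (2026) remove the dependence of the sample size on $T$. Altabaa et al. (2026) attain the optimal binary rate with logarithmically many calls. The source paper supplies our observation model and statistical benchmark. It proposes rollout-based training objectives as future work, but does not ask whether they are necessary.

**Limits of next-token prediction.** The closest lower bound is that of Rohatgi et al. (2025): under misspecification, next-token objectives lose a factor $\Omega(T)$ in approximation ratio. Our problem is realizable and the gap is exponential. Sekhari et al. (2023) and Sriraman et al. (2026) prove exponential *statistical* lower bounds for offline imitation of a noisy expert whose mistakes alter the trajectory. Here corruption is never fed back, and the data are statistically sufficient. Black-box lower bounds for optimization oracles appear in Hazan & Koren (2016). Our construction hides correlated functions among independent decoys, as in the light bulb problem of Valiant (1988).

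**Noisy labels and channels.** Our algorithm builds on forward training (Ross & Bagnell, 2010) and unbiased loss correction (Natarajan et al., 2013; Patrini et al., 2017). Its pruning step resembles residual auditing (Hébert-Johnson et al., 2018) and filtering in robust statistics (Diakonikolas et al., 2016). Channels in which no row is a mixture of the others are called *non-redundant* in work on bit commitment (Winter et al., 2003). That removing noise can make inference harder is known in other settings, such as community detection (Moitra et al., 2016).

## 3 Problem Setting

**Notation.** The vocabulary $\Sigma$ is finite, with $|\Sigma|\ge2$, and $\Delta(\Sigma)$ is its probability simplex. We write $\mathrm{TV}(\nu,\nu')=\frac12\|\nu-\nu'\|_1$, also for signed vectors. Convex and affine hulls are denoted by $\operatorname{conv}$ and $\operatorname{aff}$. In the formal statements, $O(\cdot)$ hides universal constants.

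**Deterministic autoregressive models.** A model is a map $\pi:\mathcal X\times\Sigma^{<T}\to\Sigma$, and its argument is called a *context*. Its rollout on $x$ is defined by $y_t=\pi(x,y_{<t})$. The *splice* of $\pi_1,\dots,\pi_T$ is the predictor defined by $y_t=\pi_t(x,y_{<t})$.

**Assumption 3.1 (Realizability).** *The teacher $\pi^\star$ lies in a class $\Pi$ with $|\Pi|\le N$. Its rollout is denoted by $R^\star$.*

**Corruption models.** A corruption model $\mathcal K=(\mathcal K_a)_{a\in\Sigma}$ assigns a nonempty compact convex set $\mathcal K_a\subseteq\Delta(\Sigma)$ to each token. An instance specifies $\Pi$, $\pi^\star$, a prompt distribution $\mathcal D$, and laws $\nu_{x,t}\in\mathcal K_{R^\star_t(x)}$. The learner sees $n\ge1$ pairs $(x_i,z_{i,1:T})$. The prompts are i.i.d. from $\mathcal D$, and given the prompts, the tokens $z_{i,t}\sim\nu_{x_i,t}$ are independent. Three regimes are of particular interest. Throughout, $0<\alpha<1/2$.

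- **Known channel.** Here $\mathcal K_a=\{M_a\}$, where $M_a$ is row $a$ of a stochastic matrix $M$. Put $\rho_M=\max_{a\ne c}\sum_z\sqrt{M(a,z)M(c,z)}$.
- **Prompt-dependent Huber contamination.** Here $\mathcal K^\alpha_a=\{\nu:\nu(a)\ge1-\alpha\}$. The contaminating law may depend on the prompt and position.
- **Unknown Huber channel.** These are the instances of $\mathcal K^\alpha$ generated by one matrix $M=(1-\alpha)I+\alpha C$, where $C$ is stochastic and unknown.

**Next-token learners.** A *next-token oracle* receives finitely many contexts $u_j$ and costs $c_j:\Sigma\to\mathbb R$. It returns

$$
\pi\in\arg\min_{\pi\in\Pi}\sum_j c_j(\pi(u_j)). \tag{1}
$$

Ties are broken by a fixed rule that is part of the instance. This is ordinary weighted 0–1 empirical risk minimization (ERM): give each example $(u_j,a)$ the weight $\max c_j-c_j(a)$.

A *next-token learner* knows $\mathcal X,\Sigma,T,N$ and $\mathcal K$, and accesses $\Pi$ only through this oracle. It may be randomized, adaptive, improper and computationally unbounded. It may submit any contexts and evaluate returned models everywhere.

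**PAC criterion.** For $g:\mathcal X\to\Sigma^T$, define

$$
L_{\rm tok}(g)=\frac1T\sum_{t=1}^T\Pr_{x\sim\mathcal D}\big(g_t(x)\ne R^\star_t(x)\big),\qquad L_{\rm seq}(g)=\Pr_{x\sim\mathcal D}\big(g(x)\ne R^\star(x)\big).
$$

For fixed $\mathcal K$, a learner is *efficient* if it attains error $\epsilon$ with probability $1-\delta$ on every instance, using $\mathrm{poly}(T,\log N,1/\epsilon,\log(1/\delta))$ examples and calls. We prove upper bounds for $L_{\rm seq}$ and lower bounds for $L_{\rm tok}\le L_{\rm seq}$, so either error may be used.

**Statistical benchmark.** Let $q=\rho_M$ for a known channel and $q=2\sqrt{\alpha(1-\alpha)}$ in the Huber regimes. For $q<1$, Theorem 5.1 of the source paper shows that its rollout estimators attain $L_{\rm tok}\le\epsilon$ with probability $1-\delta$ once

$$
n\ge\frac{\log(N/\delta)}{\epsilon(1-q^T)}. \tag{2}
$$

Its Huber bound is stated for a fixed channel. The proof uses only independence and $\nu(a)\ge1-\alpha$, so it also covers $\mathcal K^\alpha$.

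## 4 Warm-Up: Clean and Regenerated Prefixes

Let $k$ be a positive integer and $B\ge1$. A family of functions $w_a:\Sigma\to[-B,B]$, indexed by $a\in\Sigma$, is a *$(k,B)$-loss* if, for all $y$ and $\nu\in\mathcal K_y$,

$$
\mathbb E_\nu[w_a-w_y]\ge\tfrac34\quad(a\ne y),\qquad |\mathbb E_\nu[w_a-w_c]|\le k+\tfrac14\quad(a,c\in\Sigma). \tag{3}
$$

For a channel with distinct rows, a multiple of $\|M_a\|_2^2-2M(a,z)$ is such a loss, since its expected excess is $\|M_a-M_y\|_2^2$. For $\mathcal K^\alpha$, take $\mathbf 1\{z\ne a\}/(1-2\alpha)$.

*Forward training* uses this loss one position at a time. At position $t$, it forms $u_i=(x_i,\widehat y_{i,<t})$, minimizes $\sum_iw_{\pi(u_i)}(z_{i,t})$ to obtain $\pi_t$, and sets $\widehat y_{i,t}=\pi_t(u_i)$. It returns the splice of $\pi_1,\dots,\pi_T$.

**Proposition 4.1 (Two baselines).** *Each of the following attains $L_{\rm seq}\le\epsilon$ with probability $1-\delta$.*

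*(i) In the three regimes above with $q<1$, a learner that is also given the clean prefixes as contexts, using one call and $\lceil\log(N/\delta)/(\epsilon(1-q))\rceil$ examples.*

*(ii) Forward training with a $(k,B)$-loss, using $T$ calls and $O((4k)^TB^2\log(2NT/\delta)/\epsilon)$ examples.*

The rest of the paper determines when the exponential factor in (ii) can be made polynomial.

## 5 Next-Token Learning under Token Corruption

The relevant separation is

$$
\sigma(\mathcal K):=\min_{a\in\Sigma}\ \inf\Big\{\mathrm{TV}(\nu,\bar\nu):\ \nu\in\operatorname{aff}\mathcal K_a,\ \ \bar\nu\in\operatorname{conv}\bigcup_{c\ne a}\mathcal K_c\Big\}. \tag{4}
$$

For a known channel we write $\sigma_M$. It is the least distance from a row to a mixture of the other rows, whereas $\rho_M$ compares only pairs of rows.

### 5.1 Estimators and upper bounds

For $0\le\eta\le1/12$, a family $w_a:\Sigma\to[-B,B]$ is a *$(k,B,\eta)$-score* if, for all $y$ and $\nu\in\mathcal K_y$,

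$$
|\mathbb E_\nu w_y|\le\eta,\qquad 1-\eta\le\mathbb E_\nu w_a\le k+\eta\quad(a\ne y). \tag{5}
$$

Every score is a $(k,B)$-loss. A score also has a known baseline, so it can detect a small proportion of wrong predictions within a set of examples.

**Fit-and-prune.** Put $\lambda=\max\{1/(3T),4\eta\}\le1/3$, and start with the active set $A=[n]$. For $t=1,\dots,T$, let $u_i=(x_i,\widehat y_{i,<t})$ and do the following.

1. **Fit.** Compute $\pi_t\in\arg\min_{\pi\in\Pi}\sum_{i\in A}w_{\pi(u_i)}(z_{i,t})$. Set $\widehat y_{i,t}=\pi_t(u_i)$ and $r_i=w_{\widehat y_{i,t}}(z_{i,t})$.
2. **Prune.** Repeat $k$ times: compute
$$
f\in\arg\max_{f\in\Pi}\sum_{i\in A}\mathbf 1\{f(u_i)\ne\widehat y_{i,t}\}\,(r_i-\lambda), \tag{6}
$$
and permanently delete from $A$ every $i$ with $f(u_i)\ne\widehat y_{i,t}$.

Return the splice of $\pi_1,\dots,\pi_T$. Both optimizations have the form (1).

The teacher is a candidate in (6), and it disagrees with the fit on every trace that has just become wrong. It may also disagree on traces that were already wrong, but by (5) these can barely reduce its objective. Pruning may miss the new errors altogether. What we show is that it deletes nearly as many wrong traces as the fit created. This lowers the growth factor per position from a constant to $1+O(\lambda)$.

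**Theorem 5.1 (Fit-and-prune).** *Given a $(k,B,\eta)$-score, fit-and-prune makes $(k+1)T$ calls and attains $L_{\rm seq}\le\epsilon$ with probability $1-\delta$ from*

$$
n=O\!\left(k^2B^2\,T^3e^{36\eta T}\,\frac{\log(2NT/\delta)}{\epsilon}\right)
$$

*examples.*

**Corollary 5.2 (Upper bounds by regime).** *Put $\Lambda=\log(2NT/\delta)$. The following resources suffice for the same guarantee.*

| Regime | Examples | Calls |
|---|---|---|
| (i) Any $\mathcal K$ with $\sigma=\sigma(\mathcal K)>0$ | $O\big(T^3\Lambda/(\sigma^4\epsilon)\big)$ | $O(T/\sigma)$ |
| (ii) Known Huber channel | $O\big(T^3\Lambda/((1-2\alpha)^2\epsilon)\big)$ | $2T$ |
| (iii) $\mathcal K^\alpha$ with $\alpha\le1/12$ | $O\big(T^3e^{36\alpha T}\Lambda/\epsilon\big)$ | $2T$ |
| (iv) Unknown Huber channel | $O\big(\lvert\Sigma\rvert T^4(\Lambda+\log\lvert\Sigma\rvert)/((1-2\alpha)^5\epsilon)\big)$ | $O(T/(1-2\alpha))$ |

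### 5.2 Lower bounds and the dichotomy

If $\sigma(\mathcal K)=0$, a teacher can imitate the noise. Take $\Sigma=\{0,1,\ast\}$, and let the channel transmit $0$ and $1$ exactly and replace $\ast$ by a fair bit. Then $\rho_M=1/\sqrt2$, so the problem is statistically easy.

Now let the teacher emit $\ast$ for a while and then switch to bits that are random functions of the prompt. The switch cannot be seen in the observations. We let the fraction of switched prompts grow geometrically from an exponentially small value. The teacher's outputs on wrong prefixes can then cancel the correlation between the data and its outputs on correct prefixes. Each component of the teacher is almost independent of the data, although together they determine the clean traces.

**Theorem 5.3 (Lower bounds).** *Let $N=2^{T^3}$. Suppose a next-token learner uses $n$ examples and at most $2^T/(5T^2)$ calls, and attains $L_{\rm tok}\le\epsilon$ with probability at least $1/2$ on every instance.*

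*(i) For a known channel with $\sigma_M<1-\rho_M$, and $\epsilon=(1-\rho_M-\sigma_M)/3$,*
$$
20T^3n\ge\min\{1/\sigma_M,\ e^{T/(2|\Sigma|)}\},\qquad\text{where }1/0=\infty.
$$

*(ii) For $\mathcal K^\alpha$ and $\epsilon=\alpha/6$,*
$$
20T^3n\ge\max\{e^{\alpha^2T/5},\ e^{\sqrt{\alpha T}/12}\}.
$$

*(iii) If $\sigma(\mathcal K)=0$, there is $\theta>0$, depending only on $\mathcal K$, such that for $\epsilon=\theta/3$,*
$$
20T^3n\ge e^{\sqrt{\theta T}/(4|\Sigma|)}.
$$

Corollary 5.2(i) and Theorem 5.3(iii) give the characterization.

**Corollary 5.4 (Dichotomy).** *A corruption model admits an efficient next-token learner if and only if $\sigma(\mathcal K)>0$. A known channel does so if and only if none of its rows is a convex combination of the others.*

**Remark 5.5 (Channel geometry).** The criterion lies strictly between having distinct rows and being invertible. The three-token channel above has distinct rows and fails it. The singular channel with rows $\frac12(1,0,1,0)$, $\frac12(1,0,0,1)$, $\frac12(0,1,1,0)$, $\frac12(0,1,0,1)$ satisfies it. When $\sigma_M=0$ and $\rho_M<1$, Proposition 4.1(ii) and Theorem 5.3(i) show that the combined number of examples and calls is $2^{\Theta(T)}$ at the parameters of that theorem. With clean prefixes, one call and $O(T^3)$ examples would suffice.

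**Remark 5.6 (Partial cleaning).** The binary symmetric channel with flip probability $\alpha$ is efficiently learnable with $2T$ calls. The instances behind the bound $e^{\alpha^2T/5}$ differ from it only in that an undisclosed set of prompt–position pairs is exempt from noise. The tolerable level of prompt-dependent contamination is $1/T$ up to logarithmic factors: the cost is polynomial for $\alpha=O(\log T/T)$ and superpolynomial for $\alpha=\omega(\log^2T/T)$.

The proofs for this section are in Appendix C.

## 6 Conclusion

Learning from corrupted traces is statistically possible when each token can be distinguished from every other token. Doing so efficiently by next-token training requires each token to be distinguishable from every *mixture* of the others. Under that condition, pruning keeps prefix errors from multiplying. Without it, no choice of contexts, per-token losses or polynomially many retraining rounds is enough.

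## References

- A. Altabaa, J. Lafferty, O. Montasser. Optimal autoregressive chain-of-thought learning via bagging. arXiv:2611.21597, 2026.
- Anonymous. Minimax learning from corrupted chain-of-thought supervision. Under review at ICLR, 2027.
- I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, A. Stewart. Robust estimators in high dimensions without the computational intractability. FOCS, 2016.
- S. Hanneke, I. Mehalel, S. Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end. arXiv:2604.12013, 2026.
- E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, N. Srebro. A theory of learning with autoregressive chain of thought. COLT, 2025.
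- Z. Li. The optimal sample complexity of learning autoregressive chain-of-thought. arXiv:2607.07423, 2026.
- A. Moitra, W. Perry, A. Wein. How robust are reconstruction thresholds for community detection? STOC, 2016.
- N. Natarajan, I. Dhillon, P. Ravikumar, A. Tewari. Learning with noisy labels. NeurIPS, 2013.
- G. Patrini, A. Rozza, A. Menon, R. Nock, L. Qu. Making deep neural networks robust to label noise: A loss correction approach. CVPR, 2017.
- D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- A. Sekhari, K. Sridharan, W. Sun, R. Wu. Selective sampling and imitation learning via online regression. NeurIPS, 2023.
- V. Sriraman, P. Liu, D. Hsu, A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.
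- L. Valiant. Functionality in neural nets. COLT, 1988.
- A. Winter, A. Nascimento, H. Imai. Commitment capacity of discrete memoryless channels. Cryptography and Coding, 2003.

## A Discussion and Future Directions

**Scope of the lower bounds.** Theorem 5.3 is unconditional, but it concerns black-box access through objectives that add over contexts. It does not rule out algorithms that exploit the description of a particular class or optimize an objective coupling several positions. The source paper's estimators are of the latter kind.

**Sharper rates.** We do not know whether the factor $T^3$ is optimal, or whether a next-token learner can attain (2) for the binary symmetric channel. Our exponents for $\mathcal K^\alpha$ also differ in their dependence on $\alpha$. Finally, fit-and-prune returns a splice of $T$ models, and we leave open whether one model from $\Pi$ can be returned.

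## B Proofs for Section 4

### B.1 Auxiliary facts

**Lemma B.1 (Linear deviation bound).** *Let $(\zeta_i)_{i\in S}$ be independent and centered, each supported in an interval of length $4B$. For $s,\ell>0$,*
$$
\Pr\Big(\Big|\sum_{i\in S}\zeta_i\Big|>s|S|+\frac{2B^2\ell}{s}\Big)\le2e^{-\ell}.
$$

*Proof.* Hoeffding's lemma gives $\mathbb Ee^{\pm\gamma\zeta_i}\le e^{2B^2\gamma^2}$. Apply Markov's inequality with $\gamma=s/(2B^2)$. ∎

**Lemma B.2 (Generalization of splices).** *Let $n\ge8(T\log N+\log(2/\delta))/\epsilon$. With probability at least $1-\delta/2$, every splice of models in $\Pi$ that differs from $R^\star$ on at most $\epsilon n/2$ training prompts has $L_{\rm seq}\le\epsilon$.*

*Proof.* By the multiplicative Chernoff bound, a splice with $L_{\rm seq}>\epsilon$ has this few errors with probability at most $e^{-\epsilon n/8}$. There are at most $N^T$ splices. ∎

**Conventions for one position.** Fix $t$, and condition on all prompts and all observations at earlier positions. The active set $A$ and contexts $u_i$ are then fixed, with $A=[n]$ for forward training. The tokens $z_{i,t}$ remain independent with laws $\nu_{x_i,t}$. Write $y_i=R^\star_t(x_i)$ and

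$$
\begin{aligned}
W&=\{i\in A:\widehat y_{i,<t}\ne R^\star_{<t}(x_i)\},\qquad b=|W|,\\
F&=\{i\in A\setminus W:\pi_t(u_i)\ne y_i\},\\
D&=\{i\in A:\pi_t(u_i)\ne\pi^\star(u_i)\}.
\end{aligned}
$$

Thus $W$ holds the old errors and $F$ the fresh ones. Since $\pi^\star(u_i)=y_i$ on $A\setminus W$, we have $D\setminus W=F$.

**Lemma B.3 (One fit).** *Suppose $\pi_t$ minimizes a $(k,B)$-loss on $A$. With probability at least $1-2Ne^{-\ell}$,*
$$
|F|\le3kb+16B^2\ell. \tag{7}
$$

*Proof.* For each $\pi\in\Pi$, center the variables $w_{\pi(u_i)}(z_{i,t})-w_{\pi^\star(u_i)}(z_{i,t})$. Apply Lemma B.1 with $s=1/4$ to their sum over $\{i\in A:\pi(u_i)\ne\pi^\star(u_i)\}$, and take a union bound over $\pi$. Optimality of $\pi_t$ and (3) give
$$
0\ge\tfrac34|F|-(k+\tfrac14)b-\tfrac14(|F|+b)-8B^2\ell.
$$
Hence $|F|\le(2k+1)b+16B^2\ell$. ∎

### B.2 Proof of Proposition 4.1

**Part (i).** Submit all clean contexts. For a known channel, use the cost $-\log M(a,z_{i,t})$ and put $\gamma=1/2$. Infinite costs can be replaced by a large constant without changing the minimizers. In the Huber regimes, use $\mathbf 1\{a\ne z_{i,t}\}$ and put $\gamma=\frac12\log\frac{1-\alpha}{\alpha}$.

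At a clean context where $\pi$ differs from $\pi^\star$, the excess cost $V$ of $\pi$ satisfies $\mathbb Ee^{-\gamma V}\le q$. Indeed, this expectation is a Bhattacharyya overlap of two rows in the first case, and at most $(1-\alpha)e^{-\gamma}+\alpha e^\gamma$ in the second.

Every prompt on which the rollout of $\pi$ is wrong has such a context. By independence and Markov's inequality, $\pi$ does at least as well as $\pi^\star$ with probability at most $(1-(1-q)L_{\rm seq}(\pi))^n$. A union bound finishes the proof. This is the source paper's argument, applied at clean contexts.

**Part (ii).** Take $\ell=\log(4NT/\delta)$, and let $b_t$ count the wrong prefixes after position $t$. By Lemma B.3, with probability at least $1-\delta/2$ we have $b_t\le4kb_{t-1}+16B^2\ell$ for all $t$. Since $b_0=0$, this gives $b_T\le6(4k)^TB^2\ell$. Apply Lemma B.2. ∎

## C Proofs for Section 5

### C.1 The pruning inequality

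Keep the conventions of Appendix B.1. Let $d$ be the number of examples pruned at position $t$. Let $b'$ be the number of surviving examples whose length-$t$ prefix is wrong.

**Lemma C.1.** *With probability at least $1-4kN^{k+1}e^{-\ell}$,*
$$
b'+\frac{\lambda}{2k}\,d\le e^{9\lambda}b+\frac{40B^2\ell}{\lambda}. \tag{8}
$$

*Proof.* By (5), we can write $r_i=\mu_i+e_i+\zeta_i$, where:

- $\mu_i=0$ if $\pi_t(u_i)=y_i$, and $\mu_i\in[1,k]$ otherwise;
- $|e_i|\le\lambda/4$;
- $\zeta_i$ is $w_a(z_{i,t})-\mathbb E_{\nu_{x_i,t}}w_a$, evaluated at $a=\pi_t(u_i)$.

Write $\mu(S)=\sum_{i\in S}\mu_i$. Note that $\mu_i=0$ for active $i$ outside $F\cup W$.

Let $A_0=A$. Let $S_j$ be the set deleted in pruning step $j$, and put $A_j=A_{j-1}\setminus S_j$ and $D_j=D\cap A_{j-1}$.

**Concentration.** Both $S_j$ and $D_j$ have the form
$$
\{i\in A_0:\psi_0(u_i)=\psi_1(u_i)=\dots=\psi_{j-1}(u_i)\ne\psi_j(u_i)\}
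$$
for models $\psi_0=\pi_t,\psi_1,\dots,\psi_j\in\Pi$. A fixed tuple determines both the set and the centered variables summed over it, and there are at most $kN^{k+1}$ tuples. Apply Lemma B.1 with $s=\lambda/4$ to each, and also apply Lemma B.3. With the stated probability, (7) holds and
$$
\Big|\sum_{i\in S}r_i-\mu(S)\Big|\le\frac\lambda2|S|+\frac{8B^2\ell}{\lambda}\qquad\text{for all }S\in\{S_j,D_j:j\in[k]\}. \tag{9}
$$

**One pruning step.** The teacher is feasible in (6), so $\sum_{S_j}(r_i-\lambda)\ge\sum_{D_j}(r_i-\lambda)$. By (9),
$$
\mu(S_j)-\frac\lambda2|S_j|\ge\mu(D_j)-\frac{3\lambda}2|D_j|-\frac{16B^2\ell}\lambda. \tag{10}
$$
Put $o_j=|W\cap A_j|$ and $\phi_j=|F\cap A_j|$. Then
$$
\begin{aligned}
\mu(S_j)&\le\mu(F\cap A_{j-1})-\mu(F\cap A_j)+k(o_{j-1}-o_j),\\
\mu(D_j)&\ge\mu(F\cap A_{j-1}).
\end{aligned}
$$
The second inequality uses $\mu_i\ge0$ on $W$. Also $\mu(F\cap A_j)\ge\phi_j$ and $|D_j|\le b+\phi_{j-1}$. Substituting in (10) gives
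$$
\phi_j+\frac\lambda2|S_j|\le k(o_{j-1}-o_j)+\frac{3\lambda}2(b+\phi_{j-1})+\frac{16B^2\ell}\lambda.
$$

**Summation.** Sum over $j\in[k]$ and divide by $k$. Use $o_0\le b$, $\sum_j\phi_{j-1}\le|F|+\sum_j\phi_j$, and $\phi_j\ge\phi_k$. This yields
$$
\Big(1-\frac{3\lambda}2\Big)\phi_k+o_k+\frac{\lambda d}{2k}\le b+\frac{3\lambda}2\Big(b+\frac{|F|}k\Big)+\frac{16B^2\ell}\lambda.
$$
By (7) and $\lambda\le1/3$, the right side is at most $(1+6\lambda)b+20B^2\ell/\lambda$. Finally, $b'=\phi_k+o_k$ and $1\le(1-3\lambda/2)^{-1}\le1+3\lambda\le2$. Dividing by $1-3\lambda/2$ proves (8). ∎

### C.2 Proof of Theorem 5.1

Take $\ell=\log(8kTN^{k+1}/\delta)=O(k\Lambda)$. With probability at least $1-\delta/2$, (8) holds at every position.

Let $b_t$ and $d_t$ be the values of $b'$ and $d$ at position $t$, and put
$$
\Phi_t=b_t+\frac\lambda{2k}\sum_{s\le t}d_s .
$$
Then $\Phi_0=0$ and $\Phi_t\le e^{9\lambda}\Phi_{t-1}+40B^2\ell/\lambda$. Since $e^{9\lambda}-1\ge9\lambda$,
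$$
\Phi_t\le\overline\Phi:=\frac{5B^2\ell\,e^{9\lambda T}}{\lambda^2}\qquad(t\le T). \tag{11}
$$
Counting every pruned example as an error, the returned splice is wrong on at most
$$
b_T+\sum_td_t\le\frac{2k}{\lambda}\overline\Phi\le270e^3\,kB^2\ell\,T^3e^{36\eta T}
$$
training prompts. For the stated $n$, this is at most $\epsilon n/2$ and Lemma B.2 applies. ∎

### C.3 Proof of Corollary 5.2

**Part (i).** Fix $a$, and let $\mathcal C_a=\operatorname{conv}\bigcup_{c\ne a}\mathcal K_c$. The convex set $\mathcal C_a-\operatorname{aff}\mathcal K_a$ misses the open $\ell_1$-ball of radius $2\sigma$ about the origin. By the separating hyperplane theorem, there is $\varphi$ with $\|\varphi\|_\infty=1/2$ and
$$
\langle\varphi,\bar\nu-\nu\rangle\ge\sigma\qquad(\bar\nu\in\mathcal C_a,\ \nu\in\operatorname{aff}\mathcal K_a).
$$
The functional $\langle\varphi,\cdot\rangle$ is bounded above on the affine space $\operatorname{aff}\mathcal K_a$, so it is constant there. Call its value $c_a\in[-\frac12,\frac12]$. Then $w_a=(\varphi-c_a)/\sigma$ has mean zero on $\mathcal K_a$ and mean in $[1,1/\sigma]$ on $\mathcal C_a$. These functions form a $(\lceil1/\sigma\rceil,1/\sigma,0)$-score.

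**Part (ii).** The Neumann series shows that $M=(1-\alpha)I+\alpha C$ is invertible, with $|M^{-1}(z,a)|\le1/(1-2\alpha)$. The function $w_a(z)=1-M^{-1}(z,a)$ has mean $\mathbf 1\{a\ne y\}$ under $M_y$. This gives a $(1,2/(1-2\alpha),0)$-score.

**Part (iii).** The functions $w_a(z)=\mathbf 1\{z\ne a\}$ form a $(1,1,\alpha)$-score.

**Part (iv).** Put $B=1/(1-2\alpha)$, $k=\lceil B\rceil$, $\lambda=1/(3T)$ and $\ell=\log(8|\Sigma|kTN^{k+1}/\delta)$. Define $\overline\Phi$ by (11), and let $m_0=48k^2\overline\Phi/\lambda$.

For the true channel, $w_a(z)=B(M(a,a)-\mathbf 1\{z=a\})$ is a $(k,B,0)$-score. Only the diagonal of $M$ must be estimated. Modify each position of the algorithm as follows.

1. Fit with the $(k,B)$-loss $B\mathbf 1\{z\ne a\}$.
2. Form the groups $G_a=\{i\in A:\widehat y_{i,t}=a\}$, and delete every group of size below $m_0$.
3. For each remaining group, let $\widehat q_a$ be the fraction of its members with $z_{i,t}=a$. Prune using $\widetilde r_i=B(\widehat q_a-\mathbf 1\{z_{i,t}=a\})$ for $i\in G_a$.

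Let $r_i$ be the residual under the true score, and $\bar r_a$ its average on $G_a$. Then $\widetilde r_i=r_i-\bar r_a$.

Suppose inductively that $b\le\overline\Phi$. Apply Lemma B.1 with $s=\lambda/8$ to the at most $N|\Sigma|$ possible groups. Together with (7), this gives, for each retained group,
$$
|\bar r_a|\le\frac\lambda8+\frac{16B^2\ell/\lambda+k(b+|F|)}{m_0}\le\frac\lambda8+\frac{6k^2\overline\Phi}{m_0}=\frac\lambda4.
$$

The proof of Lemma C.1 now applies with $e_i=-\bar r_a$, since it uses only the bound on $|e_i|$. Take $A_0$ to be the union of the retained groups. This set is determined by $\pi_t$, so the union bound is unchanged, and still $o_0\le b$ and $\phi_0\le|F|$. Thus (8) holds, and (11) continues the induction.

Each position uses at most $2|\Sigma|kN^{k+1}$ applications of Lemma B.1, so the total failure probability is at most $\delta/2$. Step 2 deletes at most $T|\Sigma|m_0$ further examples overall. The splice therefore makes $O(|\Sigma|k^2B^2\ell T^4)$ training errors. Since $\ell=O(k(\Lambda+\log|\Sigma|))$, Lemma B.2 completes the proof. ∎

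### C.4 Hiding a teacher that imitates the noise

Fix a token $a$, a law $\nu\in\mathcal K_a$, and a set $\Sigma_0\subseteq\Sigma$ of size $r\ge2$. A *script* of length $m$ is a sequence $\omega=(s_l,\nu_l)_{l\in[m]}$ with $s_l\in\Sigma_0$, $\nu_l\in\mathcal K_{s_l}$, and $s_{1:m}\ne a^m$.

For $\beta>0$, a finitely supported random script is an *$(m,\xi,\beta)$-imitation* if
$$
\mathrm{TV}\Big(\mathbb E_\omega\bigotimes_{l=1}^m\nu_l,\ \nu^{\otimes m}\Big)\le\xi,\qquad \max_{l,c}\Pr(s_l=c)\le1-\beta.
$$

**Proposition C.2.** *Suppose an $(m,\xi,\beta)$-imitation exists and $m\le T$. For every next-token learner with $n$ examples and at most $Q$ calls, some instance with $|\Pi|\le2^{T^3}$ satisfies*
$$
\Pr\big(L_{\rm tok}(\widehat g)\le\beta/3\big)\le\frac1{10}+T^2\Big(\frac Q{2^T}+nT\xi+3ne^{-T/(2rm)}\Big). \tag{12}
$$

*Proof.* We bound the probability averaged over a random instance. Let $\mathcal D$ be uniform on a set $\mathcal X$ of $\lceil200n^2/\beta^2\rceil$ prompts.

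**Step 1: traces and noise.** Put $H=\lfloor T/m\rfloor$ and $h=\lceil H/2\rceil$. Split the first $Hm$ positions into $H$ blocks of length $m$, and let $j(t)=\lceil t/m\rceil$.

Independently for each prompt, draw i.i.d. scripts $\omega_1,\dots,\omega_H$ and an independent switching block $J\in[h]$ with
$$
\Pr(J\le j)=(1-1/r)^{h-j}\qquad(j\in[h]).
$$
In each block $j\ge J$, the clean tokens $y_t$ and their noise laws are those of $\omega_j$. At every other position, the clean token is $a$ and its noise law is $\nu$.

Since $h-1\ge T/(2m)-3/2$ and $r\ge2$,
$$
\Pr(J=1)\le3e^{-T/(2rm)}. \tag{13}
$$
For $2\le p\le h$ we have $\Pr(J=p)=\Pr(J\le p)/r$, and for $p>h$ we have $\Pr(J=p)=0$. Hence
$$
q_{p,j}:=\Pr(J=p\mid J\le j)\le1/r\qquad(2\le p\le j\le H). \tag{14}
$$

**Step 2: the teacher.** A *node* is a pair $v=(p,t)$ with $t\le Hm$ and $1\le p\le j(t)$. There are at most $T^2$ nodes. Assign a prefix of length $t-1$ to the node $(p,t)$, where $p$ is the block of its first token other than $a$. If it has no such token, take $p=j(t)$.

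For each node $v=(p,t)$ we define a table $\tau_v:\mathcal X\to\Sigma$. Let $U$ be uniform on $\Sigma_0$ and $j=j(t)$. At a given prompt:

- if $J>j$, set $\tau_v=a$;
- if $J=p$, set $\tau_v=y_t$;
- if $J\le j$, $J\ne p$ and $p=1$, set $\tau_v=a$;
- if $J\le j$, $J\ne p$ and $p\ge2$, draw $\tau_v$ with fresh randomness from $(U-q_{p,j}\delta_{y_t})/(1-q_{p,j})$.

Here $\delta_{y_t}$ is the point mass at $y_t$. The last expression is a probability distribution by (14), because $y_t\in\Sigma_0$.

On prompt $x$ and a prefix assigned to $v$, the teacher outputs $\tau_v(x)$. After position $Hm$ it outputs $a$.

Its rollout is $y$, by induction on $t$. If $J>j(t)$, it outputs $a=y_t$. If $J\le j(t)$, the prefix $y_{<t}$ is assigned to $(J,t)$, because every script contains a token other than $a$. The output is again $y_t$.

**Step 3: each table is nearly independent of the observation.** Consider one prompt and one observed trace $z$. We claim that, for each node $v=(p,t)$,
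$$
\mathrm{TV}\big(\operatorname{Law}(\tau_v,z),\ \operatorname{Law}(\tau_v)\otimes\nu^{\otimes T}\big)\le\xi':=H\xi+\Pr(J=1). \tag{15}
$$

First let $p=1$. Given any value $J\ne1$, the entry $\tau_v$ is constant. The observed blocks are independent, each within $\xi$ of $\nu^{\otimes m}$. Convexity of total variation gives (15).

Now let $p\ge2$ and $j=j(t)$. Given $J\le j$ and $\omega_j$, the law of $\tau_v$ is
$$
q_{p,j}\delta_{y_t}+(U-q_{p,j}\delta_{y_t})=U.
$$
Thus $\tau_v$ and $\omega_j$ are independent given $J\le j$. Given this event and $\tau_v$, observed block $j$ is therefore within $\xi$ of $\nu^{\otimes m}$. Given $J>j$ and $\tau_v$, its law is exactly $\nu^{\otimes m}$.

The entry $\tau_v$ depends only on $J$, $\omega_j$ and its own randomness. So, given $\tau_v$, $J$ and observed block $j$, the other blocks are independent, each within $\xi$ of $\nu^{\otimes m}$. The positions after $Hm$ are independent with law $\nu$. Adding the $H$ errors proves (15).

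**Step 4: the class and oracle.** For each node $v$, form a list containing the *planted* table $\tau_v$ and $2^T-1$ *decoys*. Each decoy has the marginal law of the function $\tau_v$ and is independent of everything else. Give every entry an independent uniform priority in $[0,1]$.

A model in $\Pi$ chooses one entry from each list and uses it at prefixes assigned to that node. After position $Hm$ it outputs $a$. Then $\pi^\star\in\Pi$ and $|\Pi|\le2^{T^3}$.

Every objective (1) is a constant plus one term for each node. The oracle returns the model made of a best entry from each list, breaking ties by priority. This is an exact minimizer.

**Step 5: planted tables are rarely returned.** Using the same sample and learner randomness, consider three kinds of run, each stopped after $Q$ calls:

- the real run;
- run $0$, in which all planted entries are removed from the lists;
- run $v$, in which all planted entries except $\tau_v$ are removed.

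Let $E_v$ be the event that run $v$ ever selects its planted entry. If $E_v$ fails, induction over the calls shows that run $v$ equals run $0$. The planted entry at $v$ then loses to a decoy on every query of run $0$. So if no $E_v$ occurs, a second induction shows that the real run equals run $0$.

The sampled prompts are distinct except with probability $n^2/(2|\mathcal X|)\le1/400$. Condition on any distinct prompts. Run $v$ depends only on $\tau_v$, the observed traces, and independent randomness consisting of decoys, priorities and the learner's coins.

By (15) and independence across prompts, we may replace the traces by i.i.d. draws from $\nu^{\otimes T}$ that are independent of $\tau_v$. This changes $\Pr(E_v)$ by at most $n\xi'$.

After the replacement, the $2^T$ table–priority pairs in list $v$ are i.i.d. and independent of all other inputs to run $v$. The run treats them symmetrically and selects at most $Q$ of them. Therefore
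$$
\Pr(E_v)\le Q/2^T+n\xi'. \tag{16}
$$

**Step 6: run $0$ is inaccurate.** Condition on the sample, decoys, priorities and learner's coins. This fixes the output of run $0$. The clean traces of unsampled prompts remain independent with their original law.

Blocks $h,\dots,H$ are scripted for every prompt, and they cover at least $(H+1)m/2\ge T/2$ positions. Any fixed prediction on an unsampled prompt thus has expected token error at least $\beta/2$.

At least $99\%$ of the prompts are unsampled, and $0.99\beta/2-\beta/3\ge\beta/7$. By Hoeffding's inequality, run $0$ attains $L_{\rm tok}\le\beta/3$ with probability at most $\exp(-2|\mathcal X|\beta^2/49)\le e^{-8}$.

Add this probability, the collision probability, and (16) over all nodes. With (13), this proves (12) on average, and hence for some instance. ∎

### C.5 Proof of Theorem 5.3

Under the theorem's assumptions with $\epsilon=\beta/3$, inequality (12) gives $T^2n(T\xi+3e^{-T/(2rm)})\ge1/5$. Hence
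$$
20T^3n\ge\min\{1/\xi,\ e^{T/(2rm)}\}. \tag{17}
$$
It remains to construct imitations. We treat (iii) before (ii).

**Part (i).** Choose $a$ and a mixture $\bar\nu=\sum_{c\ne a}\kappa_cM_c$ with $\mathrm{TV}(M_a,\bar\nu)=\sigma_M$. Take $\nu=M_a$, $m=1$ and $\Sigma_0=\Sigma$. Use the script $(c,M_c)$ with probability $\kappa_c$. For each $c\ne a$,
$$
1-\rho_M\le\mathrm{TV}(M_a,M_c)\le\sigma_M+1-\kappa_c,
$$
where the first inequality follows from $\min\{x,y\}\le\sqrt{xy}$. This is a $(1,\sigma_M,1-\rho_M-\sigma_M)$-imitation, and (17) applies.

**Part (iii).** Since $\operatorname{aff}\mathcal K_a$ is closed and $\mathcal C_a$ is compact, $\sigma(\mathcal K)=0$ implies that they meet for some $a$. Write a common point as $\bar\nu=\sum_{c\ne a}\kappa_c\nu^c$, with $\nu^c\in\mathcal K_c$.

Take $\nu$ in the relative interior of $\mathcal K_a$. For sufficiently small $\theta\in(0,1/4]$, the point $\nu'=\nu+\frac\theta{1-\theta}(\nu-\bar\nu)$ lies in $\mathcal K_a$. Thus
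$$
\nu=(1-\theta)\nu'+\theta\bar\nu. \tag{18}
$$

The claim is trivial if $\theta T<1$. Otherwise put $m=\lceil\sqrt{T/\theta}\rceil\le T$. Draw $m$ independent pairs, each equal to $(a,\nu')$ with probability $1-\theta$ and to $(c,\nu^c)$ with probability $\theta\kappa_c$. By (18), the resulting observation law is $\nu^{\otimes m}$.

Condition on the tokens not all being $a$. This gives a script with
$$
\xi=(1-\theta)^m\le e^{-\sqrt{\theta T}}<1/2.
$$
Each token differs from $a$ with probability in $[\theta,2\theta]$, so we may take $\beta=\theta$. Since $m\le2\sqrt{T/\theta}$, inequality (17) gives
$$
20T^3n\ge e^{\sqrt{\theta T}/(4r)}. \tag{19}
$$
Taking $\Sigma_0=\Sigma$ proves (iii).

**Part (ii).** Name two tokens $0$ and $1$, and take $a=0$ and $\Sigma_0=\{0,1\}$.

Let $\theta=\min\{\alpha,1/4\}\ge\alpha/2$. Then (18) holds with $\nu=\mathrm{Ber}(\theta)$, $\nu'=\delta_0$ and $\bar\nu=\delta_1$. As $\alpha/6\le\theta/3$, inequality (19) with $r=2$ gives $20T^3n\ge e^{\sqrt{\alpha T}/12}$.

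For the other bound we construct an exact imitation. Put $m=\lceil\alpha^{-2}\rceil\le\frac54\alpha^{-2}$. The claim is trivial if $T<m$, so assume $T\ge m$.

Let $\nu=\mathrm{Ber}(\alpha)$. Under $\nu^{\otimes m}$, the zero string has mass $P_0=(1-\alpha)^m$, and each string of weight one has mass $P_1=\alpha(1-\alpha)^{m-1}$. Put $\kappa=P_0/(\alpha m)$, and use the following scripts:

- each string $s$ of weight at least two, transmitted without noise, with probability $\nu^{\otimes m}(s)$;
- each string of weight one, with its zeros noiseless and its $1$ flipped with probability $\alpha$, with probability $\kappa$;
- each string of weight one, transmitted without noise, with probability $P_1-(1-\alpha)\kappa$.

The last probability is nonnegative because $\alpha^2m\ge(1-\alpha)^2$.

The observation is the zero string with probability $m\kappa\alpha=P_0$. Every other string also receives its mass under $\nu^{\otimes m}$. The probabilities therefore sum to one, and $\xi=0$.

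Finally, $\Pr(s_l=1)=\alpha+P_0/m\in[\alpha,3/4]$, so we may take $\beta=\alpha/2$. Inequality (17) gives
$$
20T^3n\ge e^{T/(4m)}\ge e^{\alpha^2T/5}.
$$
Every noise law in this construction is either noiseless or flips its bit with probability exactly $\alpha$, as asserted in Remark 5.6. ∎
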